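# Stability of the networks fitted by score-and-search methods: a converse to Whittle's theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Score-and-search methods rate a candidate graph for a dynamic network by predicting each node from its parents. Once connected, these predictors need not form a stable network. This article determines the graphs for which they are stable for all data with a rational, positive definite spectrum. For graphs without algebraic loops and predictors with $p$ lags, $2\le p\le\infty$, this happens if and only if every node on a cycle has the same delayed parents as each of its parents. On every other graph the fitted poles can be arbitrarily large. For $p=1$ we settle the case without feedthroughs, where the answer is different. In both settings, these are exactly the graphs whose node-wise score always equals the best asymptotic Gaussian likelihood of a stable network. We also bound the instability of any fit by its loss of score.**

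## I. Introduction

The structure of a dynamic network is often estimated by maximizing a score over candidate graphs. Biparva and Materassi [1] follow this approach for linear networks with feedback loops and feedthroughs, described by the multi-arrowed graphs of [2]. Related methods appear in [3], [4], [5]. These searches are practical because the score is a sum of one term per node. In [1, Eq. (2)] such a sum is identified with the maximum log-likelihood of the graph, by analogy with static graphical models.

In a static acyclic model, any collection of local regressions defines a joint distribution. In a dynamic network, the regressions define a causal stationary process only if the loops they close are stable. A search evaluates mostly incorrect graphs, so the stability of the true system does not settle the matter. The work in [5] checks stability after the fit, because imposing it would couple the nodes. The work in [6] enforces it through a prior. We ask for which graphs stability is automatic.

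The classical positive result concerns the complete graph, whose predictor is stable by theorems of Whittle [7] and of Wiener and Masani [8]. Least-squares models with exogenous inputs are known to be unstable in some cases, and sufficient conditions for their stability have been studied [9], [10]. A different line of work asks whether a sparsity pattern contains some stable matrix [11], [12]. To the best of our knowledge, the graphs whose fit is always stable have not been characterized.

We give this characterization for every order $p\ge2$, including $p=\infty$, and for $p=1$ in the absence of feedthroughs. The proofs borrow two ideas from control theory: fixed modes [13] and parity interlacing [14]. We also relate the unstable poles of a fit to its score. That step uses Jensen's formula, in the spirit of Geweke's feedback decomposition [15] and of information-theoretic Bode inequalities [16].

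Section II introduces the models and Section III states the problem. Section IV collects tools from linear prediction. Section V contains the main results, and Section VI illustrates them on two-node networks.

## II. Generative class of models

We write $w=z^{-1}$ for the unit delay, $\int$ for the average over the unit circle, and $\delta_j$ for the $j$-th unit vector. The data are a zero-mean stationary process $y=(y_1,\dots,y_n)^T$. We call $y$ *regular* if its spectral density $\Phi$ is rational, bounded and positive definite on the unit circle.

**Definition 1** (Multi-arrowed graph [2], [1]). *A graph $G=(V,E_1,E_2)$ has single-headed edges $i\to j$, which represent feedthroughs, and double-headed edges $i\twoheadrightarrow j$, which represent strictly causal components. It is recursive if $(V,E_1)$ has no directed cycle. Its dimension is $\dim(G)=|E_1|+|E_2|$.*

All graphs in this article are recursive. Parents, ancestors, paths and cycles refer to directed edges of either type. A self-loop $j\twoheadrightarrow j$ counts as a cycle. The set of *delayed parents* of $j$ is
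$$L(j)=\{i: i\twoheadrightarrow j\}.$$
A strongly connected component is *cyclic* if it contains a cycle.

**Definition 2** (Networks on a graph). *For $1\le p\le\infty$, let $\mathcal W_p(G)$ be the set of matrices $W(w)=I-\sum_{k=0}^pH_kw^k$ with real square-summable coefficients such that*

- *$(H_0)_{ji}=0$ unless $i\to j$;*
- *for $k\ge1$, $(H_k)_{ji}=0$ unless $i\twoheadrightarrow j$.*

*We call $W$ stable if it is rational, has no pole in $|w|\le1$, and $\det W$ has no zero in $|w|\le1$.*

If $e$ is white with diagonal covariance, $Wy=e$ is a Linear Dynamic Influence Model with static excitation in the sense of [1]. Recursiveness gives $\det W(0)=1$. A zero $a$ of $\det W$ with $|a|<1$ corresponds to an *unstable pole* $z=1/a$ of the network.

**Definition 3** (Fit). *The fit of $G$ to a regular process $y$ is the matrix $\hat W\in\mathcal W_p(G)$ whose $j$-th row minimizes $\operatorname{Var}(W_jy)$ for each $j$. The minimum is denoted by $\sigma_j^2(G)$.*

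Thus $\hat W_jy$ is the error made in projecting $y_j(t)$ on its parents in the hybrid graph of [1], with the past truncated at $p$ lags. The fit is unique because $\Phi$ is bounded below. Its entries are polynomials or causal Wiener filters, so they are rational with no pole in $|w|\le1$. Only the zeros of $\det\hat W$ are in question.

## III. Problem statement

If $y$ is generated by a stable network in $\mathcal W_p(G)$, the fit returns that network. During a search, however, $G$ may have no relation to the data. We say that $G$ is *$p$-safe* if its fit of order $p$ is stable for every regular process.

**Problem.** Determine the safe graphs, and determine when the node-wise score of a graph equals the best likelihood of a stable network on that graph.

## IV. Basic notions from the theory of linear prediction

We use the following classical results.

**Theorem 1** ([7], [8]).

1. *The one-step prediction error filter of order $p\le\infty$ of a regular process has no determinantal zero in $|w|\le1$.*
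2. *For $p=\infty$, the log-determinant of the prediction error covariance equals $\int\ln\det\Phi$.*
3. *If $R_0,\dots,R_p$ form a positive definite block Toeplitz matrix, they are the first autocovariances of a regular autoregression of order $p$.*

The next two lemmas produce data with a prescribed fit.

**Lemma 1.** *Every unstable pole of a fit of an induced subgraph of $G$ is also an unstable pole of a fit of $G$.*

Proof: Assign independent white noises to the remaining nodes. They do not help to predict any node and cannot be predicted themselves. The fit of $G$ is therefore the fit of the subgraph together with an identity block. ∎

**Lemma 2.** *Fix a node $i$ and polynomial rows $W_j$, $j\ne i$, allowed in $\mathcal W_p(G)$. Let $v(w)$ be the vector of cofactors of the missing row. If the entries of $v$ have no common complex zero, there is a regular process whose fit has the prescribed rows. For this process, $\det\hat W=\hat W_iv$.*

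Proof: Recursiveness gives $v_i(0)=1$. By Bézout's identity there is a real polynomial row $q$ with $qv=(1-v_i)/w$. Complete the matrix with $W_i=\delta_i^T+wq$. Then $\det W=1$, so $y=W^{-1}e$, with $e$ unit white noise, is a regular causal moving average.

The variable $e_j(t)$ is uncorrelated with the past of $y$. It is also uncorrelated with $y_k(t)$ whenever $k\to j$, because no single-headed path leads from $j$ to $k$. Hence each prescribed row satisfies its normal equations. The last claim is the cofactor expansion of the determinant. ∎

To identify $v$, note that it is the unique vector annihilated by the prescribed rows whose $i$-th entry is the principal minor obtained by deleting row and column $i$.

## V. Main results

### A. Score definition

We take the local terms in the score of [1] to be the Gaussian conditional log-likelihoods of the nodes given their parents. Up to a constant, the score is then
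$$BIC_\lambda(G)=-\sum_j\ln\sigma_j^2(G)-\lambda\dim(G),$$
with $\lambda=\ln M/M$ for a record of length $M$. Define
$$J(W)=\tfrac12\sum_j\ln\operatorname{Var}(W_jy)-\tfrac12\int\ln\det\Phi .$$

Let $W\in\mathcal W_p(G)$ be rational with no pole in $|w|\le1$. Give node $j$ its optimal noise variance $\operatorname{Var}(W_jy)$, and let $K=W^*\operatorname{diag}(\operatorname{Var}(W_jy))^{-1}W$ be the resulting inverse spectrum. The Gaussian Kullback–Leibler rate between the data and this spectrum is
$$\tfrac12\int\big[\operatorname{tr}(K\Phi)-n-\ln\det(K\Phi)\big]=J(W)-\beta(W),\tag{1}$$
where $\beta(W)=\int\ln|\det W|$. By Jensen's formula, $\beta(W)$ is the sum of $\ln|z|$ over the unstable poles, counted with multiplicity. In particular, it vanishes for stable $W$.

A graph therefore has two losses per sample:
$$\Delta(G)=J(\hat W),\qquad D(G)=\inf\{J(W):W\in\mathcal W_p(G)\text{ stable}\}.$$
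The score uses the first, since $BIC_\lambda(G)=\text{const}-2\Delta(G)-\lambda\dim(G)$. The second is the loss of the best stable network on $G$.

**Theorem 2.** *For every graph, every order $p$ and every regular process,*
$$\beta(\hat W)\le\Delta(G)\le D(G).$$
*Moreover, $\Delta(G)=D(G)$ if and only if $\det\hat W$ has no zero in $|w|<1$.*

Proof: The integrand in (1) is nonnegative, which gives the first inequality. The second holds because $\hat W$ minimizes every term of $J$.

If $\det\hat W$ has no zero in the open disc, then $\hat W(rw)$ is stable for $r<1$. Its coefficients converge in $\ell^2$ to those of $\hat W$ as $r\to1$, so $D(G)=\Delta(G)$.

Conversely, let stable matrices $W^{(k)}$ satisfy $J(W^{(k)})\to J(\hat W)$. By orthogonality,
$$\operatorname{Var}\big((W_j^{(k)}-\hat W_j)y\big)=\operatorname{Var}(W^{(k)}_jy)-\sigma_j^2(G)\to0 .$$
The coefficients thus converge in $\ell^2$, and $\det W^{(k)}\to\det\hat W$ locally uniformly in the open disc. Since $\det\hat W(0)=1$, Hurwitz's theorem shows that the limit has no zero there. ∎

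In particular, $\Delta(G)=0$ if and only if $D(G)=0$. The two losses agree on which graphs explain the data exactly, which is what the consistency argument of [1] needs. Theorem 2 also limits the instability of the selected network.

**Corollary 1.** *If $G$ maximizes $BIC_\lambda$ over all recursive graphs on $n$ nodes, its fit satisfies $\beta(\hat W)\le\lambda k/2$, where $k=n^2+\binom n2-\dim(G)$.*

Proof: For finite $p$, replace $y$ by the autoregression of order $p$ with the same $R_0,\dots,R_p$. This changes no fit and no score. A complete recursive graph now has $\Delta=0$ by Theorem 1, as it does for $p=\infty$. Comparing its score with that of $G$ gives $2\Delta(G)\le\lambda k$. ∎

For finite $p$ the corollary applies to any record whose sample autocovariances form a positive definite block Toeplitz matrix, provided the fits are computed from that matrix. With $\lambda=\ln M/M$, every pole of the selected network then satisfies $|z|^M\le M^{k/2}$.

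### B. Safe graphs of order at least two

The following theorem is our main result.

**Theorem 3.** *Let $2\le p\le\infty$. A recursive graph is $p$-safe if and only if*
$$L(i)=L(j)\quad\text{whenever } j \text{ lies on a cycle and } i \text{ is a parent of } j.\tag{2}$$
*If (2) fails, then for every $R>1$ there is a regular process whose fit has a real pole of modulus larger than $R$.*

Proof: *Sufficiency.* The fit is block triangular with respect to the strongly connected components. Components that are not cyclic contribute the factor $1$ to its determinant.

Let $C$ be a cyclic component. By (2), its nodes share one set $A$ of delayed parents. Every cycle contains a double-headed edge, so $A$ meets $C$. Any parent $i$ of a node of $C$ also has $L(i)=A$, so it has a parent in $C$ and belongs to $C$. In particular $A\subseteq C$.

Write $\hat W_{CC}=I-B-S(w)$, where $B$ contains the feedthroughs and $S$ is strictly causal and supported on the columns in $A$. All entries of $(\hat W_{CC}y_C)(t)$ are orthogonal to $y_A$ at lags $1,\dots,p$. The same holds after multiplication by $(I-B)^{-1}$. Hence $\Pi=(I-B)^{-1}S$ is the predictor of order $p$ of $y_C$ from the past of $y_A$. Since $\det(I-B)=1$,
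$$\det\hat W_{CC}=\det(I-\Pi)=\det(I-\Pi_{AA}).$$
By Theorem 1 applied to $y_A$, this has no zero in $|w|\le1$.

*Necessity.* We show that each of three configurations produces arbitrarily large real poles.

**(a) An induced cycle on $m\ge2$ nodes without self-loops.** By Lemma 1 we may discard all other nodes, so each node has exactly one parent. Number the nodes $0,\dots,m-1$ along the cycle, with $0\twoheadrightarrow1$.

Let $y_0=s$ and $y_1=Q(w)s$, where the scalar process $s$ and the allowed strictly causal filter $Q$ are chosen below. Let each later node equal its parent, delayed by one step if the link has no single-headed edge. Then $y_{m-1}=w^rQs$ for some $r\ge0$. The rows $1,\dots,m-1$ are fitted without error, so
$$\det\hat W=1-w^rQ(w)T(w).$$
Here $T$ is the regression of $s$ on $y_{m-1}$ at the set $\Lambda$ of lags allowed by the last link.

This vector process is singular, but in both choices below every channel has a positive spectrum. Adding independent white noises of variance $\varepsilon$ makes the process regular. It adds $\varepsilon I$ to the boundedly invertible Gram operator of each regression and leaves the right-hand side unchanged. The fits therefore converge in $\ell^2$ as $\varepsilon\to0$. So it suffices to make $1-w^rQT$ negative at a real point arbitrarily close to $0$.

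For finite $p$, let $s$ be the first-order autoregression with unit variance and parameter $\rho\in(0,1)$. Let $\nu=(1-\rho w)s/\sqrt{1-\rho^2}$ be its normalized innovation. Put $y_1=w(s+\nu)$, that is,
$$Q(w)=w\Big(1+\frac{1-\rho w}{\sqrt{1-\rho^2}}\Big).$$
This filter has degree two and no zero on the unit circle. As $\rho\to1$, the autocovariances of $s$ tend to $1$ and its covariances with $\nu$ tend to $0$. The Gram matrix of the regression defining $T$ tends to $I+\mathbf 1\mathbf 1^T$, and its right-hand side tends to $\mathbf 1$. Hence
$$T(w)\to\frac{1}{|\Lambda|+1}\sum_{l\in\Lambda}w^l .$$
At any fixed $w_0\in(0,1)$ we have $Q(w_0)\to+\infty$, so $\det\hat W(w_0)\to-\infty$.

For $p=\infty$, let $x$ be white and let $F(w)=(1+w/2)^N=\sum_l f_lw^l$. Put $s=Fx$ and $Q=w^d/F$, where $d\in\{1,2\}$ is chosen so that $\mu=d+r+\min\Lambda$ is even. Since $y_{m-1}=w^{d+r}x$,
$$F\det\hat W=\begin{cases}F-f_\mu w^\mu&\text{if }\Lambda=\{0\},\\[2pt] \sum_{l<\mu}f_lw^l&\text{if }\Lambda\text{ is infinite.}\end{cases}$$
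Evaluate at $w_0=-2\tau/N$ and let $N\to\infty$. The two expressions tend to $e^{-\tau}-\tau^\mu/\mu!$ and $\sum_{l<\mu}(-\tau)^l/l!$. Both limits are negative for a large fixed $\tau$, because $\mu$ is even and positive. Since $F(w_0)>0$, we obtain $\det\hat W(w_0)<0$ for large $N$.

The other two configurations share a construction. Let $i=q_0,q_1,\dots,q_r=j$ be a simple path, with $r\ge1$ and a self-loop at $j$. For $0<a<1/3$, put
$$f(w)=\Big(1-\frac wa\Big)\Big(1-\frac w{3a}\Big).$$
Assign to the $l$-th link an allowed module $h_l\in\{1,w\}$. On at most one double-headed link, called *marked*, use $h_l=w(w-2a)$ instead. Prescribe the rows
$$W_{q_l}=\delta_{q_l}^T-h_l\delta_{q_{l-1}}^T\quad(0<l<r),\qquad W_j=f\delta_j^T-h_r\delta_{q_{r-1}}^T,$$
and $W_k=\delta_k^T$ off the path. With $P=h_1\cdots h_r$, the cofactors of row $i$ are
$$v_{q_l}=fh_1\cdots h_l\quad(0\le l<r),\qquad v_j=P,$$
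and zero elsewhere. The polynomials $f$ and $P$ have no common zero. Lemma 2 therefore gives regular data with $\det\hat W=\hat W_iv$. We will not need to compute the row $\hat W_i$.

**(b) Such a path with $j\notin L(i)$.** Here $\hat W_{ij}$ is a constant $b$. At the zeros $a$ and $3a$ of $f$ we have $\det\hat W=bP$. If $j$ is not a parent of $i$, then $b=0$ and $\det\hat W(a)=0$. If $j\to i$, recursiveness forces a double-headed link on the path, and we mark it. Then $P(a)<0<P(3a)$, so $\det\hat W$ vanishes somewhere in $[a,3a]$.

**(c) Such a path with $i\twoheadrightarrow q_1$ and no self-loop at $i$.** Mark the first link. Then $v(2a)=f(2a)\delta_i$, and $\hat W_{ii}=1$. Thus $\det\hat W(2a)=f(2a)<0$, and $\det\hat W$ vanishes somewhere in $(0,2a)$.

In both cases $a$ can be arbitrarily small.

Finally, suppose that $G$ contains none of (a), (b), (c). A shortest cycle within any set of nodes is induced. By the absence of (a), every cycle therefore passes through a node with a self-loop. Let $C$ be a cyclic component, and let $A\neq\emptyset$ be the set of its nodes with self-loops.

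By the absence of (b), every ancestor $i$ of $C$ has $L(i)\supseteq A$, and hence lies in $C$. Suppose that $i\twoheadrightarrow k$ with $k\in C$ and $i\notin A$. This edge lies on a simple cycle, which passes through a node $j\in A$. The part of that cycle from $i$ to $j$ is configuration (c), a contradiction. So $L(k)=A$ for all $k\in C$, and (2) holds. ∎

Suppose every node has a self-loop. Then (2) says that the graph splits into disconnected blocks, each containing all possible double-headed edges. For such networks, Theorem 1 already covers every safe graph.

### C. Safe graphs of order one

The hypothesis $p\ge2$ cannot be dropped. On a simple cycle with one coefficient per link, the fitted loop gain is a product of correlations, so it has modulus below one. Without feedthroughs, the correct condition for $p=1$ compares the parents of a node with one another.

**Theorem 4.** *Let $E_1=\emptyset$. Then $G$ is $1$-safe if and only if*
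$$L(i)=L(k)\quad\text{whenever } i \text{ and } k \text{ are parents of one node lying on a cycle.}\tag{3}$$
*If (3) fails, fits to regular processes have poles of arbitrarily large modulus.*

Proof: Write $\hat W=I-wX$. The poles are the eigenvalues of $X$.

*Sufficiency.* Let $j$ belong to a cyclic component $C$. One parent of $j$ lies in $C$ and has a parent in $C$. By (3), every parent of $j$ then has a parent in $C$, and so lies in $C$. Put $S_0=L(j)$, and let $S_{r+1}\subseteq C$ be the common parent set of the nodes in $S_r$.

The block $X_r=X_{S_rS_{r+1}}$ is the full regression of $y_{S_r}(t)$ on $y_{S_{r+1}}(t-1)$. Its error covariance is positive definite. With $\Sigma_r=\operatorname{Cov}(y_{S_r}(t))$, this gives
$$\|\Sigma_r^{-1/2}X_r\Sigma_{r+1}^{1/2}\|<1 .$$
Only finitely many different blocks occur. Row $j$ of $X^{r+1}$ is $X_{jS_0}X_0\cdots X_{r-1}$, supported on $S_r$, so it tends to zero. Hence $X_{CC}$ has spectral radius below one, and the fit is stable.

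*Necessity.* Assume that the fitted poles are bounded uniformly over all regular data. We derive (3) in three steps.

**Step 1: every ancestor $i$ of a simple cycle $Z$ has a parent in $Z$.** Suppose not, so that $i\notin Z$. Put the module $w$ on each edge of a shortest path from $i$ to $Z$, and the module $gw$ on each of the $m$ edges of $Z$. Set all other modules in the rows other than $i$ to zero.

Let $f=1-(gw)^m$. The cofactors of row $i$ are $f,fw,fw^2,\dots$ along the path before it reaches $Z$, nonzero monomials on $Z$, and zero elsewhere. Thus Lemma 2 applies. The vector $v(1/g)$ is supported on $Z$, where $\hat W_i$ vanishes. So every $g>1$ is a fitted pole, a contradiction.

In particular, each cyclic component contains all its ancestors. By Lemma 1 we may now assume that $G$ is strongly connected. Call a pair $\{i,k\}$ *bad* if it has a common child $j$ and $L(i)\ne L(k)$.

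**Step 2: the nodes of a bad pair are parents of each other, have no self-loops, and have the same remaining parents.** By Theorem 1, there is a regular process with components $(x_a)_{a\ne k}$ and $\eta$, with identity covariance and any sufficiently small lag-one covariances. Set $x_k=x_i$ and choose
$$\mathbb E[x_a(t)x_b(t-1)]=\gamma_{ab}>0,\qquad \mathbb E[x_j(t)\eta(t-1)]=\gamma>0.$$
Let all other lag-one covariances involving $\eta$ be zero. Put $y_k=x_i+\varepsilon\eta$, and $y_a=x_a$ for $a\neq k$.

A node with both $i$ and $k$ as parents has access to $\eta=(y_k-y_i)/\varepsilon$. Therefore
$$X=X^{(\varepsilon)}+\frac\gamma\varepsilon\,u(\delta_k-\delta_i)^T,$$
where $u$ is the indicator of the nodes $a$ with $x_a=x_j$ and $\{i,k\}\subseteq L(a)$. Note that $u_j=1$. As $\varepsilon\to0$, the matrix $X^{(\varepsilon)}$ tends to a matrix $Y$. Let $\bar L(a)$ be the set obtained from $L(a)$ by replacing $k$ with $i$. For every vector $\xi$ with $\xi_i=\xi_k$,
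$$(Y\xi)_a=\sum_{b\in\bar L(a)}\gamma_{ab}\xi_b.\tag{4}$$

The rank-one determinant formula gives
$$\frac{\det(I-wX)}{\det(I-wX^{(\varepsilon)})}=1-\frac{\gamma w}{\varepsilon}(\delta_k-\delta_i)^T(I-wX^{(\varepsilon)})^{-1}u .$$
The eigenvalues of $X$ are bounded, so the left side stays bounded for small $w$ as $\varepsilon\to0$. Hence $\xi^{(m)}=Y^mu$ satisfies $\xi^{(m)}_i=\xi^{(m)}_k$ for all $m\ge0$ and all admissible $\gamma_{ab}$.

Suppose that the symmetric difference $N$ of $\bar L(i)$ and $\bar L(k)$ is nonempty. By (4), positivity and strong connectivity, there is a first $m$ for which $\xi^{(m)}$ is nonzero somewhere on $N$. This vector does not depend on the parameters $\gamma_{il}$, $l\in N$, since they have so far multiplied only zeros. But
$$\xi^{(m+1)}_i-\xi^{(m+1)}_k=\sum_{l\in N}\pm\gamma_{il}\,\xi^{(m)}_l$$
cannot vanish for all their values. So $\bar L(i)=\bar L(k)$.

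Thus $L(i)$ and $L(k)$ agree outside $\{i,k\}$, and they meet $\{i,k\}$ in different nonempty sets. If $L(i)$ contained both nodes, the choice $j=i$ would give $u=\delta_i$, contradicting $u_i=u_k$. The same argument applies to $L(k)$. The case $L(i)\cap\{i,k\}=\{i\}$, $L(k)\cap\{i,k\}=\{k\}$ is excluded by Step 1 with $Z=\{i\}$. This proves Step 2.

**Step 3: there is no bad pair.** Suppose $\{i,k\}$ is bad. By Step 2 its common child is a third node. Strong connectivity then gives a node $b\notin\{i,k\}$ that is a parent of $i$ or $k$, and hence of both. The set $L(b)$ differs from $L(i)$ or from $L(k)$, say from $L(i)$. Then $\{b,i\}$ is bad, with common child $k$. Applying Step 2 to this pair shows that $\{i,k,b\}$ induces the complete directed graph without self-loops.

Label these three nodes $1,2,3$ and take $y_a=x+\varepsilon\eta_a$. Here $(x,\eta_1,\eta_2,\eta_3)$ is regular with identity covariance, and its only nonzero lag-one covariance is $\mathbb E[x(t)\eta_1(t-1)]=\gamma$. Solving the three regressions gives
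$$\varepsilon X\to\frac\gamma2\begin{bmatrix}0&0&0\\1&0&-1\\1&-1&0\end{bmatrix}\qquad(\varepsilon\to0).$$
The limit has eigenvalues $0$ and $\pm\gamma/2$, so the fitted poles are unbounded. By Lemma 1 this contradicts our assumption. ∎

Combining Theorems 2, 3 and 4 answers the second half of the Problem.

**Corollary 2.** *For $2\le p\le\infty$, the identity $\Delta(G)=D(G)$ holds for all regular data if and only if (2) holds. For $p=1$ and $E_1=\emptyset$, it holds for all regular data if and only if (3) holds.*

## VI. Examples

The benchmark graph of [1] is not safe for any $p\ge2$. Its node $4$ is a parent of node $1$, which has a self-loop, while $L(4)=\emptyset$ and $L(1)=\{1,4\}$.

The first example shows that the gap between $\Delta$ and $D$ can be arbitrarily large, even at the maximizer of the score.

**Example 1.** Fix any order $p$ and any penalty $\lambda>0$. Choose $a>1$ with $a^2<\min(2,e^\lambda)$, and consider
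$$y_1(t)=-(a-a^{-1})\,y_2(t-1)+e_1(t),\qquad y_2(t)=a\,y_2(t-1)+y_1(t)+e_2(t),$$
with noise variances $1$ and $\varepsilon$. This network is stable, since $y_2=(e_1+e_2)/(1-w/a)$, and $\int\ln\det\Phi=\ln\varepsilon$.

Let $G$ have only the edges $1\to2$ and $2\twoheadrightarrow2$. Its fit reproduces the second equation, so it has the unstable pole $a$. Moreover,
$$\Delta(G)=\tfrac12\ln\operatorname{Var}(y_1)=\tfrac12\ln\big(a^2+\varepsilon(a^2-1)\big)\to\ln a\qquad(\varepsilon\to0).$$
Thus the bound $\beta\le\Delta$ of Theorem 2 is sharp.

For small $\varepsilon$, $G$ is the unique maximizer of $BIC_\lambda$:

- Graphs of dimension at least three lose because $2\Delta(G)<\lambda$.
- The graph with edges $2\to1$ and $2\twoheadrightarrow1$ has $\Delta=-\frac12\ln(1-a^{-2})>\ln a$.
- Every other graph of dimension at most two has both residual variances at least $1$, so $\Delta\ge\frac12\ln(1/\varepsilon)$.

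For the last claim it suffices to take $\varepsilon=0$, which can only lower variances. A node without an incoming feedthrough cannot predict $e_1(t)$. A node with an incoming feedthrough, but without the past of $y_2$, is orthogonal to all its regressors. Indeed, $y_1$ is then white and $y_2(t)=-\sum_{k\ge1}a^{-k}y_1(t+k)$.

Now take any stable network on $G$. Its second residual is $A(w)y_2-by_1$, where $A(0)=1$ and $A$ has no zero in the disc. The contribution of $e_1$ alone gives this residual a variance of at least $\frac14\|A-b(1-aw)\|_2^2$. That norm is bounded below by a constant $c(a)>0$. Otherwise we would have $b\to1$ and $A\to1-aw$ along a sequence, contradicting Hurwitz's theorem. Consequently
$$D(G)\ge\tfrac12\ln\frac{c(a)^2}{4\varepsilon}\to\infty .$$
For every fixed penalty, then, the score can select a graph on which all stable networks fit arbitrarily badly.

The second example shows that weak dependence in the data does not ensure stability when the order is large.

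**Example 2.** Let $g(w)=\theta\sum_{k=1}^Nw^k/k$, with $\theta>0$ small and $N$ so large that $g(1)>\pi/2$. The classical bound $|\sum_{k\le N}\sin(k\omega)/k|\le2$ gives $|\operatorname{Im}g|\le2\theta$ on the unit circle. The matrix
$$\begin{bmatrix}\cos g&-\sin g\\ \sin g&\cos g\end{bmatrix}$$
equals $I$ at $w=0$, has determinant $1$, and has singular values $e^{\pm\operatorname{Im}g}$.

Let $W$ be a Taylor polynomial of this matrix of sufficiently high degree. Then $W$ is stable, and $W_{11}$ changes sign on $(0,1)$. For unit white $e$, the spectrum of $y=W^{-1}e$ is uniformly within $O(\theta)$ of $I$. For $p\ge\deg W$, the graph with edges $1\twoheadrightarrow1$ and $2\twoheadrightarrow1$ has $\det\hat W=W_{11}$. Its fit is unstable although the data are arbitrarily close to white noise.

## VII. Conclusion

We characterized the recursive multi-arrowed graphs whose node-wise predictors always form a stable network, for all orders $p\ge2$ and, without feedthroughs, for $p=1$. In these settings, the decomposable score always equals the best stable likelihood on exactly these graphs. On any other graph the fitted poles can be arbitrarily large, although the sum of their logarithms never exceeds the loss of score. The case $p=1$ with feedthroughs, and the case of lag sets that vary from link to link, are not settled here.
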